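# On the Sample Complexity of Robust PCA with I.I.D. Outliers: Codimension and Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many i.i.d. samples an efficient algorithm needs in order to recover exactly a subspace of codimension $k$ in $\mathbb R^D$ that carries a constant fraction of a distribution. We assume that the distribution has $q>2$ bounded moments, that the inliers fill the subspace and have quadratic forms of bounded variance, and that the outliers do not concentrate near hyperplanes. All covariances are unknown. For $k$ above a constant, we give a polynomial-time algorithm that uses
$$O\Big(D+\min\big\{D^2/k,\ (D/k)^{\bar q/(\bar q-2)}\big\}\Big)$$
samples, where $\bar q=\min(q,4)$. For sub-Gaussian data this is linear in $D$ once $k\ge\sqrt D$. Whenever the bound is polynomially larger than $D$, we match it up to a factor $D^\epsilon$ by a reduction from a testing problem that we prove hard for low-degree polynomials. This holds for every $q$ and with Gaussian inliers. Subject to the low-degree heuristic, the tails of the outliers therefore determine the exponent of the sample complexity.

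## 1 Introduction

The covariance of a sub-Gaussian distribution on $\mathbb R^D$ can be estimated in spectral norm from $O(D)$ samples. It is natural to ask whether PCA needs more when many of the samples are outliers. Coudron and Lerman [10] raised this question for i.i.d. samples from a sub-Gaussian mixture. In some natural settings they bounded the sample complexity of the convex estimators of [23, 18] by $O(D^{2+\delta})$. We ask how many samples the problem itself requires. In our model exhaustive search needs only $O(D)$, so the question concerns efficient algorithms.

Earlier work covers two extremes. Let the inliers lie on a subspace of dimension $d=D-k$. If the outlier fraction is below $k/D$ and the data are in general position, then $O(D)$ points suffice [14, 19]. Larger fractions of general outliers are handled by tensor lifts [5] and list decoding [2, 12], whose guarantees use at least order $D^2$ samples. For $k=1$, low-degree tests need about $D^2$ samples [20]. Between the extremes, the closest result known to us is that of Kammoun and Couillet [16]. For Gaussian mixtures and linearly many samples, they show that kernel clustering detects covariance differences of squared Frobenius norm about $\sqrt D$.

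We give upper and lower bounds with the same exponent throughout the intermediate range. Their dependence on the tails shows that the sub-Gaussian assumption of [10] is more than a technical convenience.

### 1.1 The Model

Let $\mu=\alpha\mu_{\rm in}+(1-\alpha)\mu_{\rm out}$. Denote the second moment matrices by $\Sigma$, $\Sigma_{\rm in}$ and $\Sigma_{\rm out}$, and assume that $\Sigma_{\rm out}$ is invertible. The goal is to recover the range $L$ of $\Sigma_{\rm in}$, which has known dimension $d=D-k$.

We write $\mu\in\mathcal M(q,K,\gamma)$ if $1/K\le\alpha\le1-1/K$ and the following hold for all $v\ne0$, $t\ge0$ and symmetric $B$.

- **(A1)** $\operatorname{Var}_{\rm in}(x^TBx)\le K\|\Sigma^{1/2}B\Sigma^{1/2}\|_F^2$.
- **(A2)** $\mathbb E_\mu|\langle v,x\rangle|^q\le K(v^T\Sigma v)^{q/2}$.
- **(A3)** $\mu_{\rm out}\big(|\langle v,x\rangle|\le t\,(v^T\Sigma_{\rm out}v)^{1/2}\big)\le\gamma+Kt$.
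- **(A4)** The nonzero eigenvalues of $\Sigma^{-1}\Sigma_{\rm in}$ are at least $1/K$.

These conditions are invariant under invertible linear maps. Condition (A3) is a quantitative relative of the two-subspaces criterion of [10].

### 1.2 Main Results of this Paper

With $\bar q=\min(q,4)$, define
$$N_*=D+\min\big\{D^2/k,\ (D/k)^{\bar q/(\bar q-2)}\big\}.\tag{1.1}$$
We work with exact real numbers. Polynomial time means polynomially many arithmetic operations, eigendecompositions, and linear or semidefinite programs of polynomial size.

**Theorem 1.1.** *For every $q>2$ and $K\ge2$ there are constants $\gamma,C>0$ and a polynomial-time algorithm with the following property. If $\mu\in\mathcal M(q,K,\gamma)$, $k\ge C$ and $N\ge CN_*$, then from $N$ i.i.d. samples of $\mu$ the algorithm returns $L$ exactly, with probability at least $0.9$.*

**Theorem 1.2.** *For every $q>2$ there is $K$ such that the following holds for all fixed $\gamma,\epsilon>0$, as $D\to\infty$. Suppose that $D\le N\le D^{-\epsilon}N_*$. Let $\mathbb P_0$ be the law of a standard Gaussian $3N\times D$ matrix if $q>4$. If $q\le4$, let it be the law of the orthoprojector onto a uniformly random $D$-dimensional subspace of $\mathbb R^{N_0}$, for a suitable $N_0\le D^2$. Then there are a law $\mathbb P_1$ and a constant $c=c(q,\epsilon)>0$ such that:*

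*(a) Uniformly over polynomials $f$ of degree at most $D^c$,*
$$|\mathbb E_1f-\mathbb E_0f|\le o(1)\sqrt{\operatorname{Var}_0f}.$$

*(b) Suppose that an algorithm recovers $L$ from $N$ samples with probability at least $0.9$ for every $\mu\in\mathcal M(q,K,\gamma)$ with Gaussian inliers. Then, with polynomial overhead, it yields a test that accepts with probability $0$ under $\mathbb P_0$ and at least $0.9-o(1)$ under $\mathbb P_1$.*

The exponent in (1.1) has a simple interpretation. For independent whitened samples, $\langle x,y\rangle^2$ has size $D$ and has $q/2$ moments. The subspace changes its mean by order $k$. An average of $N$ such terms has error $DN^{2/\bar q-1}$, and this equals $k$ at $N=(D/k)^{\bar q/(\bar q-2)}$.

The upper bound $D^2/k$ is close in spirit to [12] and comes at no extra cost. Our main contributions are the other upper bound and the lower bounds for i.i.d. data.

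## 2 Implications and Extensions of the Main Results

### 2.1 Sample Complexity

Formula (1.1) has three regimes.

| Codimension | Order of $N_*$ |
|---|---|
| $k\le D^{2-\bar q/2}$ | $D^2/k$ |
| $D^{2-\bar q/2}\le k\le D^{2/\bar q}$ | $(D/k)^{\bar q/(\bar q-2)}$ |
| $k\ge D^{2/\bar q}$ | $D$ |

Exact recovery needs at least $d$ samples, so the last line is unconditionally optimal when $d\ge D/2$. At $k=\sqrt D$, four moments give a linear sample size, while three moments give $N_*\asymp D^{3/2}$.

### 2.2 Sub-Gaussian Measures

Sub-Gaussian members of our class need only $O(D+D^2/k^2)$ samples, for any constant inlier fraction. Gaussian inliers with centered log-concave outliers satisfy (A1)–(A3) with $q=4$ and $\gamma=0$, whatever their covariances. In the needle-haystack model discussed in [10], (A4) holds when $\sigma_{\rm in}^2/d\gtrsim\sigma_{\rm out}^2/D$.

### 2.3 Robustness to Noise

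Proposition 3.2 below does not use (A4), and it allows the inliers a small constant relative variance in every direction orthogonal to $L$. With $O(N_*)$ such noisy samples, it produces a list of weightings, one of which identifies the inliers up to any prescribed constant fraction of errors.

### 2.4 Scope of the Lower Bound

Failure of low-degree polynomials is standard evidence of computational hardness [17]. It does not prove hardness against all algorithms, and it gives a wrong prediction for some subspace recovery problems with subspaces of very small dimension [15]. Statements (a) and (b) of Theorem 1.2 are themselves unconditional.

## 3 Proof of Theorem 1.1

### 3.1 Structure of the Proof

By Jensen's inequality we may assume that $q\le4$. We choose $\delta$ small in terms of $(q,K)$, then $\gamma$ small, and then $C$ large. In this section, $o(1)$ denotes a quantity that tends to zero as $C\to\infty$, and "w.h.p." means with probability $1-o(1)$. The constants $c_i$, $C_i$ and $\rho_0$ depend only on $(q,K)$.

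The algorithm uses three batches of size $n=\lfloor N/3\rfloor$.

1. **Whitening.** Let $S=\frac1n\sum xx^T$, summed over the remaining points of the first batch. While some point has $x^TS^{-1}x>2\rho_0D$, delete it and update $S$. Then multiply all data by $S^{-1/2}$.
2. **Features.** If $D^2/k$ attains the minimum in (1.1), let $\mathcal F$ be the space of all symmetric matrices. Otherwise let $\mathcal F$ be the span of the matrices $yy^T$ from the second batch. Put $m=\dim\mathcal F$. For each $x_i$ in the third batch, let $\phi_i\in\mathbb R^m$ be the Frobenius projection of $x_ix_i^T$ onto $\mathcal F$.
3. **Pairing.** Maximize $\sum_{i,j}W_{ij}$ over $W\in[0,1]^{n\times n}$, subject to
$$\sum_{i,j}W_{ij}(\phi_i-\phi_j)(\phi_i-\phi_j)^T\preceq16K\delta^{-2}n(m+n)I.\tag{3.1}$$
4. **Candidates.** For each row $w$ of $W$, set $w_i=0$ whenever $\|x_i\|^2>D/\delta$. Let $V$ be the top $d$-dimensional eigenspace of $\sum w_ix_ix_i^T$. For each $u$ in a basis of $V^\perp$, minimize $\sum w_i|\langle u-v,x_i\rangle|$ over $v\in V$. The candidate is the orthogonal complement of the resulting vectors $u-v$.
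5. **Selection.** Return the candidate containing the most points of the third batch.

### 3.2 Preliminary Estimates and Whitening

We use Tikhomirov's theorem [21]. Let $z$ be centered and isotropic, with one-dimensional marginals of bounded $q$th moment, and let $n\ge2D$. Then, with probability at least $1-1/D$, the sample covariance has spectral error $O(\max_i\|z_i\|^2/n)$ plus a term that vanishes as $n/D\to\infty$.

Suppose that $I/2\preceq\Sigma\preceq2I$, and put $z=x\mathbf 1\{\|x\|^2\le\rho\}$. By the inequalities of Hölder and Markov, there is $\rho_0$ such that $\frac34\Sigma\preceq\mathbb Ezz^T\preceq\Sigma$ whenever $\rho\ge\rho_0D$. We give $z$ a random sign and whiten it. For each such $\rho$ we obtain, with probability at least $1-1/D$,
$$\Big\|\frac1n\sum z_iz_i^T-\mathbb Ezz^T\Big\|\le C_1\rho/n+o(1).\tag{3.2}$$

For any random vector $z$ and any 1-Lipschitz $\psi$ with $\psi(0)=0$, symmetrization and contraction give
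$$\mathbb E\sup_{\|v\|\le1}\Big|\frac1n\sum\psi(\langle v,z_i\rangle)-\mathbb E\psi(\langle v,z\rangle)\Big|\le4\sqrt{\mathbb E\|z\|^2/n}.\tag{3.3}$$

Step 1 is the outlier removal rule of [13]. It is linearly equivariant, so we analyze it with $\Sigma=I$. By (3.2), w.h.p. the points with $\|x\|^2\le\rho_0D$ contribute at least $I/2$ to $S$. By induction none of them is deleted, so $S\succeq I/2$.

Let $\lambda$ be the final value of $\|S\|$. By Markov's inequality $\lambda\le D^2$ w.h.p. Every surviving point has $\|x\|^2\le2\rho_0D\lambda$. Applying (3.2) at $O(\log D)$ dyadic levels gives $\lambda\le1+4C_1\rho_0\lambda D/n+o(1)$, hence $\lambda\le2$. From now on we condition on the first batch and assume that
$$I/2\preceq\Sigma\preceq2I.$$

The next lemma is essentially from [8] and uses the barrier method of [4].

**Lemma 3.1.** *Let $z_1,\dots,z_{n'}\in\mathbb R^m$ be i.i.d., with $\mathbb Ezz^T\preceq I$ and $n'\le n$. W.h.p. one can delete at most $2\delta n$ of them so that the rest satisfy $\sum z_iz_i^T\preceq2\delta^{-1}(m+n)I$.*

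*Proof.* We keep the sum $B$ of the accepted terms and a number $u>\|B\|$ with $\Phi:=\operatorname{tr}(uI-B)^{-1}\le\delta/2$. Initially $u=2m/\delta$. When $z$ arrives, increase $u$ by $2/\delta$ and put $R=(uI-B)^{-1}$. Accept $z$ if
$$\frac{z^TR^2z}{\Phi-\operatorname{tr}R}+z^TRz\le1,$$
where $\Phi$ is the previous potential. By the Sherman–Morrison formula, both invariants persist. Since $\Phi-\operatorname{tr}R\ge(2/\delta)\operatorname{tr}R^2$, the left side has conditional mean at most $\delta$. Each point is thus rejected with conditional probability at most $\delta$, and Azuma's inequality finishes the proof. ∎

### 3.3 Separating Inliers from Outliers

**Proposition 3.2.** *Assume that $1/K\le\alpha\le1-1/K$, that (A1)–(A3) hold, and that $k\ge C$ and $N\ge CN_*$. Assume also that $v^T\Sigma_{\rm in}v\le\gamma\,v^T\Sigma v$ on some $k$-dimensional subspace. Then w.h.p. some row $w$ of $W$ satisfies*
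$$\sum_i\big|w_i-\mathbf 1\{x_i\text{ is an inlier}\}\big|\le8K\delta n.$$

*Proof.* **A separating quadratic form.** Consider functions $0\le u\le1/\delta$ with $\mathbb E_{\rm out}u=1$, and put $M_u=\mathbb E_{\rm out}[u(x)xx^T]$. These matrices form a compact convex set. Let $u_*$ minimize $\|M_u-\Sigma_{\rm in}\|_F$, and define
$$A=M_{u_*}-\Sigma_{\rm in},\qquad a=\|A\|_F^2,\qquad g(x)=\langle A,xx^T-\Sigma_{\rm in}\rangle.$$

Take $t=\delta/(4K)$ and $\gamma\le t^2/8$. Under the density $u$, the event in (A3) has probability at most $1/2$. On the given subspace we therefore have
$$v^TM_uv\ge\tfrac12t^2\,v^T\Sigma_{\rm out}v\ge\tfrac14t^2\,v^T\Sigma v.$$
Hence $v^TAv\ge t^2\|v\|^2/16$ there, and $a\ge t^4k/256$.

First-order optimality gives $\mathbb E_{\rm out}[ug]\ge a$ for every admissible $u$. It follows that $\mu_{\rm out}(g<a)<\delta$, since otherwise the normalized indicator of this event would be admissible. By (A1) and Chebyshev's inequality, $\mu_{\rm in}(|g|>a/4)\le64K/a=o(1)$.

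**A substitute in $\mathcal F$.** We claim that w.h.p. some $T\in\mathcal F$, independent of the third batch, satisfies
$$(1+m/n)\|T\|_F^2=o(a^2),\qquad\mu\big(|x^T(T-A)x|>a/8\big)=o(1).\tag{3.4}$$
If $\mathcal F$ is the whole space, take $T=A$, and use $k\ge C$ and $N\ge CD^2/k$.

Otherwise $m\le n$, and we approximate $A$ by sampling, as in [3]. Put $T=\frac1n\sum h(y)yy^T$, summed over the second batch, where $h=u_*/(1-\alpha)$ on outliers and $h=-1/\alpha$ on inliers. Then $\mathbb ET=A$ and $|h|\le K/\delta$. By (A2), both $\mathbb E\|y\|^q$ and $\mathbb E|\langle x,y\rangle|^q$ are $O(D^{q/2})$ for independent $x,y\sim\mu$. Hilbert spaces have type $q/2\in(1,2]$, so
$$\mathbb E\|T-A\|_F^{q/2}+\mathbb E|x^T(T-A)x|^{q/2}\le C_2\big(\delta^{-1}Dn^{2/q-1}\big)^{q/2}.$$
Since $Dn^{2/q-1}=o(k)$, Markov's inequality gives (3.4).

**The semidefinite program.** By (A1), the features of inliers have covariance at most $4KI$. Apply Lemma 3.1 to the centered features. It gives a set $\mathcal I$ of all but $2\delta n$ inliers such that the indicator of $\mathcal I\times\mathcal I$ satisfies (3.1) with the right side multiplied by $\delta$. The matrix that equals $1$ on $\mathcal I\times\mathcal I$ and $(1-\delta)W$ elsewhere is therefore feasible. Optimality of $W$ implies
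$$\sum_{i,j\in\mathcal I}(1-W_{ij})\le\delta n^2.$$

Call a point *good* if $|x^T(T-A)x|\le a/8$ and it is either an inlier with $|g|\le a/4$ or an outlier with $g\ge a$. W.h.p. all but $2\delta n$ points are good. A good inlier $i$ and a good outlier $j$ satisfy $\langle T,\phi_j-\phi_i\rangle\ge a/2$. Evaluating (3.1) at $T$ and using (3.4), we see that such pairs have total weight $o(n^2)$.

There are at least $n/(2K)$ good indices in $\mathcal I$. By averaging, one of their rows has total error at most $4K\delta n$ on $\mathcal I$ and the good outliers. At most $4\delta n$ other points remain. ∎

### 3.4 Completing the Proof of Theorem 1.1

Consider the row given by Proposition 3.2. After the truncation in Step 4, its total error is w.h.p. at most $\delta_1n$, where $\delta_1=11K\delta$.

By (A2), (A4) and the Paley–Zygmund inequality, $\mathbb E_{\rm in}\min(|\langle v,x\rangle|,1)\ge c_0$ for all unit $v\in L$. We apply (3.3) to $x\mathbf 1\{x\text{ is an inlier}\}$. For small $\delta$ it gives
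$$\frac1n\sum_{\rm inliers}w_i|\langle v,x_i\rangle|\ge c_1\|P_Lv\|\qquad\text{for all }v.\tag{3.5}$$

For the outliers, use $s^2\le b^2+(s^2-\min(s^2,b^2))$ with $b=\delta_1^{-1/q}$. Estimates (3.2) and (3.3) for the truncated points, together with (A2), give
$$\Big\|\frac1n\sum_{\rm outliers}w_ix_ix_i^T\Big\|\le\delta_2:=C_3\delta_1^{1-2/q}+o(1).\tag{3.6}$$

Let $S_w=\frac1n\sum w_ix_ix_i^T$. By (3.5) its $d$th eigenvalue is at least $c_1^2$, and by (3.6) we have $\|P_{L^\perp}S_w\|\le\delta_2$. Thus $\|P_{L^\perp}v\|\le\delta_2c_1^{-2}\|v\|\le\|v\|/2$ on $V$, so $P_L:V\to L$ is a bijection. For each $u\in V^\perp$ there is then a unique $v_*\in V$ with $u-v_*\in L^\perp$.

As in $\ell_1$ decoding [6], replacing $v_*$ by $v_*+h$ increases the objective by at least $n(c_1/2-\sqrt{\delta_1\delta_2})\|h\|$. Hence $v_*$ is the unique minimizer, and this candidate equals $L$.

Any other $d$-dimensional subspace $L'$ has a normal vector $v$ with $P_Lv\ne0$. Therefore
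$$\mu(L')\le\alpha(1-c_0)+\gamma\le\mu(L)-\alpha c_0/2.$$
Subspaces have VC dimension at most $D$, so w.h.p. Step 5 selects $L$. ∎

## 4 Proof of Theorem 1.2

### 4.1 Structure of the Proof

In §4.2 we use Gaussian outliers to settle $q>4$. For $q\le4$ we construct a planted subspace in §4.3 and prove (a) in §4.4. We convert it into an i.i.d. sample in §4.5 and finish in §4.6.

From now on $o(1)$ refers to $D\to\infty$, and $C$ denotes a varying constant. We may assume that $\epsilon\le1$. The hypothesis implies that $N$ is at most $2D^{-\epsilon}$ times the minimum in (1.1).

We write $\|\cdot\|_Q$ for the $L^Q$ norm. A logarithmic Sobolev inequality with constant $c_{\rm LS}$ implies [1]
$$\|f-\mathbb Ef\|_Q\le C\sqrt{c_{\rm LS}Q}\,\big\|\,|\nabla f|\,\big\|_Q\qquad(Q\ge2).\tag{4.1}$$
By the Bakry–Émery criterion, $c_{\rm LS}=O(1/D)$ on $SO(D)$, and $c_{\rm LS}=O(1)$ for $\frac12$-strongly log-concave measures.

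### 4.2 Gaussian Outliers

Let $q>4$ and $\kappa=k/D$. Then $N\kappa^2\le2D^{-\epsilon}$, and so $k\le1/\kappa$. Let $\Pi$ be a uniformly random orthoprojector of rank $k$, and put $A=\frac Dd(\Pi-\kappa I)$. Given $A$, the $3N$ rows under $\mathbb P_1$ are i.i.d. from
$$\tfrac12N(0,I-A)+\tfrac12N(0,I+A).$$
The first component is supported on $L=\ker\Pi$, and the mixture lies in $\mathcal M(q,K,0)$ for some $K=K(q)$.

For (b), run the algorithm on $N$ rows, and accept if its output is a proper subspace containing more than $D$ of the $3N$ rows.

For (a), let $\ell=\lceil D^{\epsilon/20}\rceil$ and let $A'$ be an independent copy of $A$. The Hermite components of degree $2r$ of $N(0,I+A)$ and $N(0,I+A')$ have inner product
$$c_r=[z^r]\det(I-zAA')^{-1/2}.$$
For small matrices this follows from a Gaussian integral, and both sides are polynomials in $(A,A')$. Averaging over the two mixture components removes odd $r$. By Hölder's inequality, the square of the best ratio in (a), over polynomials of degree at most $\ell$, is at most
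$$\sum_{j\ge1}\Big(3N\sum_{2\le r\le\ell,\ r\text{ even}}\|c_r\|_\ell\Big)^j.\tag{4.2}$$

Put $t_r=\operatorname{tr}(AA')^r$. Let $\lambda_1\ge\dots\ge\lambda_k$ be the squared principal cosines of $\Pi$ and $\Pi'$. They are the squared singular values of a $k\times k$ corner of a Haar matrix, so $\|\lambda_1\|_Q\le CQ\kappa$.

On the $i$th principal plane, $(\Pi-\kappa I)(\Pi'-\kappa I)$ has trace $\lambda_i-2\kappa+2\kappa^2$ and determinant $\kappa^2(1-\kappa)^2$. Off these planes it equals $\kappa^2I$. Hence
$$|t_r|\le k\,C^r(\lambda_1+\kappa)^r\quad(r\ge1),\qquad|\nabla t_r|\le C\sqrt k\,(\lambda_1+\kappa)^{r-1/2}\quad(r=1,2).$$

We have $\mathbb Et_1=0$. By irreducibility, the covariance of $A'$ on traceless symmetric matrices is a scalar of size $O(k/D^2)$. The map $B\mapsto ABA$, compressed to that space, has trace $(\frac12-\frac1D)\operatorname{tr}A^2=O(k)$. Thus $\mathbb Et_2=O(\kappa^2)$. Together with (4.1) and $k\le1/\kappa$, these facts give
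$$\|t_r\|_{\ell^2}\le(C\ell^3\kappa)^r\quad(r\le2),\qquad\|t_r\|_{\ell^2}\le(C\ell^3\kappa^{2/3})^r\quad(r\le\ell).$$

Each $c_r$ is a combination of products $t_{r_1}\cdots t_{r_s}$ with $\sum r_i=r$. The coefficients are nonnegative and sum to at most one. The inner sum in (4.2) is therefore $O(\ell^{12}\kappa^2)$, and (4.2) tends to zero. This proves the theorem for $q>4$.

### 4.3 The Missing Component: Evenly Spread Outliers

For $q\le4$ we use outliers that are spread more evenly than independent points. Their reduced fluctuation cancels the quadratic signal of the subspace. Dependent outliers play a related role in robust mean testing [7].

Let $p$ be a small absolute constant with $1/p$ an integer. Constants may depend on $p$ unless we say otherwise. Put
$$\zeta=\frac{\epsilon(q-2)}{2q}\le\frac\epsilon4,\qquad b=\lceil20\log D\rceil.$$
Let $N_0$ be the multiple of $b/p$ nearest to $D^{2-\zeta}/k$. Define $n_1=pN_0$, $n_0=N_0-n_1$ and $\tau^2=D/n_0+D/n_1$. Then
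$$N_0\gtrsim ND^{\epsilon-\zeta},\qquad\tau^2=O(D^{-\zeta}),\qquad k=O(D^{1-\zeta}\tau^2).\tag{4.3}$$

Divide $\{1,\dots,N_0\}$ into consecutive blocks of size $b$. Let $S$ be the union of a uniformly random fraction $p$ of the blocks. Define an $N_0\times D$ matrix $X_0$ as follows.

- Its rows in $S$ form $\sqrt{n_1}\,O$, where $O$ is a uniformly random matrix with orthonormal columns.
- Its other rows form $G\Gamma^{1/2}$, where $G$ is independent of $O$ and has density proportional to $e^{-\|G\|_F^2/2-U(G)}$, with
$$U(G)=\tfrac D2\log\det\big(n_1I+\Gamma^{1/2}G^TG\Gamma^{1/2}\big).$$

The purpose of $U$ will appear in §4.5. Let $Z=X_0(X_0^TX_0)^{-1/2}$. The law of $P=ZZ^T$ is $\mathbb P_1$.

The matrix $\Gamma$ is diagonal. With $t(h)=(1-h)/(p+(1-p)h)$, we prescribe the diagonal of $t(\Gamma)$:

- $k$ entries equal $1/p$, and $8k/p^3$ entries equal $-1/2$, so that their cubes cancel;
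- the rest form three equal groups with values $\tau u_1,\tau u_2,\tau u_3$, apart from at most two zeros.

For bounded $u$, the matrix $\Gamma$ has exactly $k$ zero eigenvalues, and the others lie in $[1/2,2]$.

Let $J_1$ be the coordinate projector onto $S$, and let $J_0=I-J_1$. With an independent standard Gaussian matrix $\Xi$, define the complex matrices
$$Y=\sqrt{N_0}\,Z+\mathrm i\,\Xi,\qquad A_c=Y^TJ_cY/n_c\quad(c=0,1),\qquad\Delta=A_1-A_0.$$
Transposes involve no conjugation.

**Lemma 4.1.** *There is a bounded choice of $u$ such that, with $\Lambda=C(k+D\tau^4)^{1/4}$ and for all $1\le r\le\ell\le D^{\zeta/10}$,*
$$\|\operatorname{tr}\Delta^r\|_{2\ell}\le\Lambda^r,\qquad\|\operatorname{tr}w\|_{2\ell}\le\sqrt D\,\Lambda^r,$$
*where $w$ is any product of $r$ matrices from $\{A_0,A_1,\Delta\}$.*

*Proof.* **The spectrum.** The Hessian of $U$ has norm $O(D/n_1)$, so the law of $G$ is $\frac12$-strongly log-concave. Also $\nabla U$ has spectral norm $O(D/\sqrt{n_1})=o(\sqrt D)$. The stationary Langevin diffusion $(G_s)$ for this law gives
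$$G=G'-\int_0^\infty e^{-s}\nabla U(G_{-s})\,ds$$
with $G'$ standard Gaussian. Outside an event of probability $2e^{-cD}$, we thus have $\|G^TG/n_0-I\|=O(\sqrt{D/n_0})=O(\sqrt p\,\tau)$, with an absolute constant.

Put $\Sigma_c=N_0Z^TJ_cZ/n_c$ and $T=\Sigma_1-\Sigma_0$. Then
$$T=t\big(\Gamma^{1/2}G^TG\Gamma^{1/2}/n_0\big),\qquad\Sigma_1=I+(1-p)T,\qquad\Sigma_0=I-pT.$$
Always $\|T\|\le1/p$. Outside the exceptional event, Ostrowski's inequality puts the eigenvalues of $T$ within $O(\sqrt p\,\tau)$ of the prescribed values, again with an absolute constant. By (4.3),
$$\frac{\mathbb E\operatorname{tr}T^r}{D\tau^r}=\frac13\sum_au_a^r+O(\sqrt p)+o(1)\qquad(r=1,2,3).$$

**Three vanishing means.** Let $z_i$ and $\xi_i$ be the rows of $\sqrt{N_0}Z$ and $\Xi$. Then $A_c=\Sigma_c-I+E_c$, where
$$E_c=\frac1{n_c}\sum_{i:(J_c)_{ii}=1}\big[I-\xi_i\xi_i^T+\mathrm i(z_i\xi_i^T+\xi_iz_i^T)\big].$$
Given $Z$, the summands are independent and centered, and
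$$\mathbb E_\Xi E_c^2=n_c^{-1}\big[(D+1)I-(D+2)\Sigma_c-(\operatorname{tr}\Sigma_c)I\big].$$
The cube of the $i$th summand has expected trace $O(D^3+D^2\|z_i\|^2)$, since odd Gaussian moments vanish. Hence $\mathbb E_\Xi\operatorname{tr}(E_1-E_0)^3=O(D\tau^4)$. Expanding $\Delta=T+E_1-E_0$ gives
$$\Big(\frac{\mathbb E\operatorname{tr}\Delta^r}{D\tau^r}\Big)_{r=1}^3=\frac13\sum_a\big(u_a,\ u_a^2-1,\ u_a^3-3u_a\big)+O(\sqrt p)+o(1).$$

The left side is real and continuous in $u$. The main term vanishes at $(-\sqrt{3/2},0,\sqrt{3/2})$, where its Jacobian is a nonzero multiple of a Vandermonde determinant. For small $p$, Brouwer's theorem gives a nearby $u$ with $\mathbb E\operatorname{tr}\Delta^r=0$ for $r=1,2,3$. Then also $\mathbb E\operatorname{tr}A_c=0$.

**Fluctuations.** By rotation invariance of $\Xi$ we may fix $O$. Since $X_0^TX_0\succeq n_1I$, the matrix $Y$ is an $O(1)$-Lipschitz function of $(G,\Xi)$. Standard Gaussian norm bounds show that $\|E_c\|\le C\tau$ and $\|Y\|\le C\sqrt{N_0}$ in $L^Q$, for $Q\le D$.

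The gradients of $\operatorname{tr}A_c$ and of $\operatorname{tr}\Delta^r$, $r\le3$, are therefore $O(\tau)$ in $L^{2\ell}$. By (4.1), these traces have $L^{2\ell}$ norm $O(\sqrt\ell\,\tau)=o(1)$.

For any product of length $r\ge2$, Hölder's inequality for Schatten norms gives $\|\operatorname{tr}w\|_{2\ell}\le C^r(k+D\tau^r)$. For $r\ge4$ this is at most $\Lambda^r$. For $r=2,3$ it is $O(D\tau^2)$, and hence at most $\sqrt D\Lambda^r$. ∎

### 4.4 Low-Degree Polynomials Do Not See the Subspace

We use the Weingarten calculus [9]. For a pairing $\pi$ of $2\ell$ tensor positions, let $e_\pi$ be the corresponding product of Kronecker deltas. These tensors span the orthogonal invariants. Put
$$\operatorname{dist}(\pi,\sigma)=\ell-\#\{\text{loops of }\pi\cup\sigma\}.$$
This is a metric, and at most $\ell^{2r}$ pairings lie at distance $r$ from a given one. Let $\rho$ pair the two positions of each factor in $P^{\otimes\ell}$.

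A tensor is *traceless* if every contraction of two positions vanishes. The orthogonal complement of the traceless tensors is spanned by tensors with a Kronecker factor. Such a factor lowers the degree in $P$, because $P^2=P$ and $\operatorname{tr}P=D$. Every polynomial of degree at most $D^{\zeta/10}$ is therefore a sum
$$f=\sum_{\ell\le D^{\zeta/10}}f_\ell,\qquad f_\ell(P)=\langle F_\ell,P^{\otimes\ell}\rangle.$$
Here $F_\ell$ is traceless and invariant under the permutations preserving $\rho$. The $f_\ell$ are orthogonal under $\mathbb P_0$, since for $\ell>\ell'$ every pairing of $2\ell+2\ell'$ positions contracts $F_\ell$ with itself.

Fix $\ell\ge1$ and write $F=F_\ell$.

**The null variance.** The tensor $\mathbb E_0P^{\otimes2\ell}$ is the projection of any fixed $P^{\otimes2\ell}$ onto the invariants. It thus equals $\sum_\pi\omega(\pi)e_\pi$, where
$$N_0^{2\ell}(I+\mathcal E)\omega=v,\qquad\mathcal E(\pi,\sigma)=N_0^{-\operatorname{dist}(\pi,\sigma)}\mathbf 1_{\pi\ne\sigma},\qquad v(\sigma)=D^{2\ell-\operatorname{dist}(\sigma,\rho)}.$$
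By the triangle inequality, $\mathcal Ev\le v\sum_{r\ge1}(4\ell^2D/N_0)^r=o(1)v$ entrywise. The Neumann series gives $\omega=(1+o(1))N_0^{-2\ell}v$.

Only pairings that join the two copies of $F$ contribute to $\mathbb E_0f_\ell^2$. They correspond to permutations $g$ of $2\ell$ positions, and $g$ contributes
$$(1+o(1))N_0^{-2\ell}D^{\ell-\operatorname{dist}(\rho,g\rho)}\langle F,gF\rangle.$$
Each value of $g\rho$ occurs $2^\ell\ell!$ times. Moreover $|\langle F,gF\rangle|\le\|F\|^2$, and $gF=F$ when $g\rho=\rho$. Since $\ell^2=o(D)$, we conclude that
$$\mathbb E_0f_\ell^2\ge N_0^{-2\ell}D^\ell\|F\|^2.\tag{4.4}$$

**The planted mean.** In Wick's formula, every term involving $\Xi$ contracts $F$. Hence
$$N_0^\ell\,\mathbb E_1f_\ell=\mathbb E\langle F,(YY^T)^{\otimes\ell}\rangle.$$

Given $S$, the law of $Y$ is invariant under separate orthogonal maps of the rows in $S$ and of the other rows. The invariants of this group are spanned by tensors $e_{\pi,c}$. Here $c$ colors the positions by $0$ and $1$, each pair of $\pi$ is monochromatic, and it carries $J_0$ or $J_1$ accordingly.

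Different colorings give orthogonal tensors. If $c$ has $\ell_0$ and $\ell_1$ pairs of the two colors, its Gram matrix is $n_0^{\ell_0}n_1^{\ell_1}(I+\mathcal E_c)$. For $\pi\ne\sigma$, the entry $\mathcal E_c(\pi,\sigma)$ is a product over the loops of $\pi\cup\sigma$. A loop of color $a$ containing $s$ pairs of $\pi$ contributes $n_a^{1-s}$. In particular, the entry is at most $n_1^{-\operatorname{dist}(\pi,\sigma)}$, and it does not depend on the colors of shared pairs.

The quantity $n_0^{-\ell_0}n_1^{-\ell_1}\langle e_{\sigma,c},(YY^T)^{\otimes\ell}\rangle$ is a product of traces of words in $A_0,A_1$, one for each loop of $\sigma\cup\rho$. We denote it by $\mathrm{Tr}(\sigma,c)$.

Let $J=J_1-pI$, and let $e_\pi(J)$ carry $J$ on every pair. Since $F$ is traceless, $\langle F,e_{\pi,c}\rangle=(-1)^{\ell_0}\langle F,e_\pi(J)\rangle$. Projecting onto the invariants gives
$$N_0^\ell\,\mathbb E_1f_\ell=\sum_\pi w_\pi\langle F,\mathbb E_Se_\pi(J)\rangle,\qquad w_\pi=\sum_{c,\sigma}(-1)^{\ell_0}(I+\mathcal E_c)^{-1}(\pi,\sigma)\,\mathbb E\,\mathrm{Tr}(\sigma,c),$$
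where $w_\pi$ does not depend on $S$.

We expand the inverse into paths $\pi=\sigma_0\ne\sigma_1\ne\dots\ne\sigma_s$. Fix a path of total length $h$, and call a pair *idle* if it belongs to every $\sigma_i$. At most $2h$ pairs of $\sigma_s$ are not idle, and they have at most $4^h$ colorings. The colors of the idle pairs are unconstrained and do not affect the weight of the path. Summing over them with their signs replaces each idle letter by $\Delta$.

All but at most $2h$ of the traces are then traces of powers of $\Delta$. By Lemma 4.1 and Hölder's inequality, the path contributes at most $\Lambda^\ell(4D/n_1)^h$. Therefore
$$|w_\pi|\le\Lambda^\ell\sum_{s\ge0}\Big(\sum_{r\ge1}(4\ell^2D/n_1)^r\Big)^s\le2\Lambda^\ell.$$

Let $S'$ be an independent copy of $S$. Hoeffding's inequality for sampling without replacement gives
$$\|\mathbb E_Se_\pi(J)\|^2=\mathbb E\big(|S\cap S'|-p^2N_0\big)^\ell\le(C\ell bN_0)^{\ell/2}.$$
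There are at most $(2\ell)^\ell$ pairings. Combining these bounds with (4.4), we obtain
$$|\mathbb E_1f_\ell|\le2\big(C\ell^5b\,\Lambda^4N_0/D^2\big)^{\ell/4}\sqrt{\mathbb E_0f_\ell^2}.$$
By (4.3) we have $\Lambda^4N_0/D^2=O(D^{-\zeta})$, while $\ell^5\le D^{\zeta/2}$. Summing over $\ell\ge1$ proves (a).

### 4.5 From the Planted Subspace to an I.I.D. Sample

**Making the inliers independent.** Given $P$, draw a matrix $X$ with $D$ independent $N(0,P)$ columns. Under $\mathbb P_1$ we can write $X=X_0R$, where the columns of $R$ are conditionally independent with law $N(0,(X_0^TX_0)^{-1})$.

The normalizing factor of this conditional density cancels $e^{-U(G)}$. The joint density of $(G,R)$ is thus proportional to
$$\exp\big(-\tfrac12\|G\|_F^2-\tfrac12\|G\Gamma^{1/2}R\|_F^2-\tfrac12n_1\|R\|_F^2\big),$$
and $O$ is independent of this pair. We condition on $R$, which is invertible and w.h.p. has $\|R\|^2=O(D/n_1)=o(1)$.

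For the analysis we change coordinates from $X$ to $XR^{-1}$. The inlier rows are now i.i.d. Gaussian with covariance
$$\Sigma_{\rm in}=\Gamma^{1/2}(I+\Gamma^{1/2}RR^T\Gamma^{1/2})^{-1}\Gamma^{1/2}.$$
This matrix has rank $d$, and its nonzero eigenvalues lie in $[1/3,2]$. The outlier rows form $\sqrt{n_1}\,O$, independently of the inliers.

**Hiding repetitions.** We will sample repeatedly from blocks, without knowing their labels. To retain a Gaussian inlier component, we need the repetition counts to have a second explanation, in which almost all the mass is never repeated. We use the moment matching method from support size estimation [22]. Write $\pi_r(w)=e^{-w}w^r/r!$.

**Lemma 4.2.** *There are explicit finite measures $\nu,\nu'$ on $[\log^{-2}D,\log D]$ with $\int w\,d\nu=1+o(1)$, $\int w\,d\nu'=o(1)$ and*
$$\sum_{r\ge1}\Big|\int\pi_r\,d\nu-\int\pi_r\,d\nu'-\mathbf 1_{r=1}\Big|\le D^{-3}.$$

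*Proof.* Denote the interval by $[w_0,w_1]$. For a polynomial $f$ of degree at most $b$, Markov's derivative inequality shows that $f$ varies on $[0,w_0]$ by at most $(2b^2w_0/w_1)\sup_{[0,w_1]}|f|$. The factor is $O(1/\log D)$, so
$$|f(w_0)-f(0)|\le O(1/\log D)\sup_{[w_0,w_1]}|f|.$$

Interpolate at the $b+1$ Chebyshev nodes of $[w_0,w_1]$, whose Lebesgue constant is $O(\log b)$. This represents $f(w_0)-f(0)$ as $\int f\,d\sigma$, where $\sigma=\sigma_+-\sigma_-$ has total variation $o(1)$. Define $w\,d\nu=d(\delta_{w_0}+\sigma_-)$ and $w\,d\nu'=d\sigma_+$.

The signed measure $\chi=\delta_{w_0}-\delta_0-\sigma$ has vanishing moments through degree $b$. Since $\pi_r(w)/w=\pi_{r-1}(w)/r$, expanding the exponential bounds the sum in the lemma by
$$\sum_{r\ge0}\Big|\int\pi_r\,d\chi\Big|\le3\sum_{s>b}\frac{(2w_1)^s}{s!}\le D^{-3}.\qquad∎$$

**The sampler.** Put $B=\lceil5N\log^2D\rceil$ and $j=\lfloor n_1/B\rfloor$. By (4.3), $j\ge D^{\epsilon/2}$.

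1. Draw weights $w_g$ from a Poisson process of intensity $2N\nu$, and assign them to distinct blocks $X_g\in\mathbb R^{b\times D}$ of $X$.
2. Draw $r_g\sim\mathrm{Poisson}(w_g)$, and then $r_g$ independent uniform unit vectors $\theta\in\mathbb R^j$.
3. Choose vectors $\tilde\theta\in\mathbb R^b$ with the same Gram matrix, and emit the points $X_g^T\tilde\theta$.
4. Shuffle all emitted points and keep $N$ of them.

W.h.p. at most $B$ blocks are used, every $r_g$ is at most $b$, and at least $N$ points are emitted. Otherwise the test rejects.

**The law of the sample.** Since $B=o(N_0/b)$, the labels of the used blocks are within $o(1)$ in total variation of independent labels [11]. We treat them as independent.

For the analysis, extend each used block to a $j\times D$ matrix $\bar X_g$. We use fresh Gaussian rows for inlier blocks. We use distinct unused rows of $\sqrt{n_1}\,O$ for outlier blocks, which is possible because $jB\le n_1$.

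The joint law is invariant under a separate orthogonal map of the rows of each extended block. We may therefore replace $X_g^T\tilde\theta$ by $\bar X_g^T\theta$. Let $\mu_g$ be the conditional law of this vector given $\bar X_g$. The outlier blocks then emit a Poisson process with conditional intensity $\sum w_g\mu_g$.

The inlier blocks independently emit clusters of points, and the law of a cluster depends only on its size. The numbers of clusters of sizes $r\ge1$ are independent Poisson variables with means $2N(1-p)\int\pi_r\,d\nu$. By Lemma 4.2, changing these means to
$$2N(1-p)\Big(\mathbf 1_{r=1}+\int\pi_r\,d\nu'\Big)$$
costs at most $2ND^{-3}=o(1)$ in total variation. A cluster of size one has law $N(0,\Sigma_{\rm in})$. The second term can be generated by auxiliary inlier blocks, whose weights have intensity $2N(1-p)\nu'$.

Up to total variation $o(1)$, the output is thus a Poisson process with the random intensity
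$$2N(1-p)\,N(0,\Sigma_{\rm in})+\sum_{g\text{ outlier or auxiliary}}w_g\mu_g.\tag{4.5}$$
Let $\mu$ be the normalization of (4.5), and let $\mu_{\rm out}$ be the normalization of its last sum. Given $\mu$, the $N$ retained points are i.i.d. from $\mu$.

### 4.6 Completing the Proof of Theorem 1.2

It remains to check that $\mu\in\mathcal M(q,K,\gamma)$ w.h.p. By Chebyshev's inequality, the outlier blocks have total weight $(2p+o(1))N$ and the auxiliary blocks have total weight $o(N)$. Hence $\alpha=1-p+o(1)$.

Consider at most $B$ independent standard Gaussian $j\times D$ matrices $G_g$. For a unit vector $v$, the quantity
$$\Big(\sum_g\big|\|G_gv\|-\sqrt j\big|^q\Big)^{1/q}$$
is 1-Lipschitz in the entries and has mean $O(B^{1/q})$. Gaussian concentration and a $D^{-3}$-net bound it by $C(B^{1/q}+\sqrt{D\log D})$, for all unit $v$ simultaneously. Since $w_g\le\log D$,
$$\sup_{\|v\|=1}\frac1N\sum_gw_g\Big|\frac{\|G_gv\|}{\sqrt j}-1\Big|^q\le(\log D)^C\Big(j^{-q/2}+N^{q/2-1}(D/N_0)^{q/2}\Big).\tag{4.6}$$
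Our choice of $\zeta$ gives $N\lesssim D^{-\epsilon/2}(N_0/D)^{q/(q-2)}$, so the right side is $o(1)$. This is where the second term of the minimum in (1.1) enters.

The matrix $\sqrt{n_1}\,O$ is a standard Gaussian matrix multiplied on the right by $I+o(1)$. The auxiliary blocks are standard Gaussian matrices multiplied by $\Sigma_{\rm in}^{1/2}$. Because (4.6) is uniform in $v$, it applies to both families after these linear maps.

Under $\mu_g$, the variable $\langle v,x\rangle$ has the law of $(\|\bar X_gv\|/\sqrt j)\cdot\sqrt j\,\theta_1$. The factor $\sqrt j\,\theta_1$ has unit variance, bounded density and bounded fourth moment. Uniformly over unit $v$ and $t\ge0$, we conclude that
$$v^T\Sigma_{\rm out}v=1+o(1),\qquad\mathbb E_{\rm out}|\langle v,x\rangle|^q\le C,\qquad\mu_{\rm out}(|\langle v,x\rangle|\le t)\le o(1)+Ct.$$
Together with the bounds on $\Sigma_{\rm in}$, these give (A1)–(A4), with $K$ independent of $\gamma$ and $\epsilon$.

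The test runs the recovery algorithm on the $N$ simulated points. It accepts if the output is a proper subspace containing more than $D$ rows of $X$. Under $\mathbb P_1$ the algorithm returns $L$ with probability at least $0.9-o(1)$, and $L$ contains $n_0>D$ rows. Under $\mathbb P_0$, every $D$ rows of $X$ are almost surely linearly independent, so the test rejects. This proves (b). ∎
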